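# Identifying Outlier Tasks Before Any Task Can Be Learned

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task learning (MTL) writes the weight matrix of $m$ regression tasks in $\mathbb R^d$ as a rank-$r$ matrix plus a group-sparse matrix, whose non-zero columns mark the outlier tasks. The usual way to find these tasks is to estimate the weights first. In this paper, we determine how many samples per task identification itself requires, for isotropic features and unknown noise levels. Let the shared component have condition number $\kappa$, and let the outliers lie at distance at least $\Delta$ from the shared subspace. Outside a discrete set of values of $\Delta$, the answer is of order

$$\sqrt d\,\left(1+r^2/m\right)^{\ell/(2\ell+2)},$$

where $\ell$ is the least integer with $\Delta\cosh(\ell\,\mathrm{artanh}\,\kappa^{-1/2})>1$. A few matrix multiplications attain this bound under fourth-moment conditions. The matching lower bound holds for all algorithms. When $m$ and $r$ are proportional to $d$, the sample complexity runs through the steps $d^{3/4},d^{5/6},d^{7/8},\dots$ as $\Delta$ decreases, whereas learning even the direction of one task requires order $d$ samples.

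**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-task learning, outlier tasks, sample complexity, Chebyshev polynomials

## 1. INTRODUCTION

Multi-task learning saves data by letting related tasks share a representation. A collection of tasks often contains some that do not share it, and one would like to know which. Chen, Zhou and Ye [3] proposed to model the weight matrix as $W=L+S$, with $L$ of low rank and $S$ column-sparse, and to read the outlier tasks off the support of an estimate of $S$. Their simulation recovers this support with fewer samples per task than features. Their theory bounds the prediction error, and does not say when the support can be recovered.

Later work has mostly studied estimation. In [19], the outlier columns of a fully observed matrix are recovered. In [4], this is extended to partly observed matrices with enough entries to complete the low-rank part. In [5], outlier tasks in a shared-feature model are found by thresholding estimated weights. In [15, 7, 16], estimation rates are derived in the presence of outlier tasks, and in [1, 2], shared subspaces are estimated in their absence. In [12], outlier columns are located without recovering the matrix, but one chosen sketch is applied to all columns, which is not possible when each task brings its own samples. To our knowledge, the sample complexity of identification in the model of [3] has not been determined.

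In this paper, we determine it up to constant factors, and find that it can be polynomially smaller than that of learning. We score each task by an unbiased estimate of $w_i^Tq(WW^T/\nu)w_i$, where $q$ is a shifted Chebyshev polynomial and $\nu$ is a scale, and we bound the number of samples this requires (Theorem 4.1). We then prove that no method does better (Theorem 4.2). Together, the two results locate the smallest detectable distance exactly (Corollary 5.1).

Several ingredients are borrowed. Unbiased estimates of matrix moments, combined with polynomial approximation, were used by Kong and Valiant to estimate spectra [9] and learnability [10] from sublinear samples. Inner products of split-sample estimates are used to cluster regression tasks in [8]. Our degree-one score is a debiased relative of coherence pursuit [14]. Lower bounds by moment matching go back to [11], and the Chebyshev version appears in [18]. The $\sqrt d$ barrier for detecting a signal under unknown noise is known from [17, 6].

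The main new step is the lower bound for $r^2\ge m$. There, both hypotheses can be far from pure noise, so the usual second-moment comparison fails. We interpolate between them and apply Gaussian integration by parts alternately to the left and right factors of $L$. Each round exposes one more matched moment and gains one small factor.

**Notation** Let $\mathbb N_m=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. For a function of the data, $\|\cdot\|_1$ is its $L^1$ norm. The set of non-zero columns of $S$ is $\mathcal C(S)$, and $T_j$ is the Chebyshev polynomial of degree $j$.

## 2. OUTLIER IDENTIFICATION FRAMEWORK

We are given $m$ independent tasks. Task $i$ supplies $n$ i.i.d. pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with $y=w_i^Tx+\xi$, where

$$\mathbb E\,xx^T=I,\qquad \mathbb E(u^Tx)^4\le K\|u\|^4\ \ \forall u,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E[\xi^2\mid x]\le\sigma^2. \tag{1}$$

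The laws of $(x,\xi)$ are unknown and may differ between tasks. We call an instance *Gaussian* if $x\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,\sigma_i^2)$ are independent, with $\sigma_i\le\sigma$.

For an $r$-dimensional subspace $\mathcal U$, let $l_i$ be the projection of $w_i$ onto $\mathcal U$, and let $s_i=w_i-l_i$. This gives $W=L+S$.

**ASSUMPTION 2.1.** *Let $\nu=\rho m/r$. For some $\mathcal U$ of dimension $r$:*

- *(A1) $\|w_i\|\le1$ for all $i$.*
- *(A2) $L$ has rank $r$, and the non-zero eigenvalues of $LL^T$ lie in $[\nu,\kappa\nu]$.*
- *(A3) $\|s_i\|\ge\Delta$ for all $i\in\mathcal C(S)$.*
- *(A4) $\|S\|^2\le\eta\nu$.*

Condition (A2) is the usual diversity condition: each shared direction carries the weight of about $m/r$ tasks. Condition (A4) says that the outliers do not form a shared direction of comparable strength. It holds for any $\eta\nu$ outliers, however they are placed. It also holds with high probability for any number of independent, uniformly oriented outliers once $r/\min(d,m)$ is small, because then $\|S\|^2=O(1+m/d)$.

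The parameters $\kappa>1$, $\rho,\Delta\in(0,1)$, $\sigma,\eta>0$, $K\ge3$ and an integer $\ell\ge1$ are fixed throughout. Constants $c,C>0$ depend only on them. The sizes $d,m,r,n$ vary.

A method knows these parameters and sizes, and returns a set $\widehat{\mathcal C}$. The minimax risk is

$$\mathcal R(n)=\inf_{\widehat{\mathcal C}}\ \sup\ \max_{i\in\mathbb N_m}\ \Pr\big(i\in\widehat{\mathcal C}\,\triangle\,\mathcal C(S)\big),$$

where the supremum is over all instances satisfying Eq. (1) and Assumption 2.1. Tossing a coin has risk $1/2$.

The results are expressed through

$$\gamma=\frac{r^2}{m},\qquad n_\ell=\sqrt d\,(1+\gamma)^{\frac{\ell}{2\ell+2}},\qquad \Delta_j^2=\frac{2}{1+T_j\!\left(\frac{\kappa+1}{\kappa-1}\right)}. \tag{2}$$

Equivalently, $\Delta_j=1/\cosh(j\,\mathrm{artanh}\,\kappa^{-1/2})$. Thus $1=\Delta_0>\Delta_1>\cdots$ and $\Delta_j\to0$.

## 3. POLYNOMIAL SCORING METHOD

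In this section, we assume $\Delta>\Delta_\ell$ and construct a score that separates the two groups of tasks.

### 3.1 Population Score

Define

$$q(z)=\sum_{j=0}^\ell q_jz^j=\frac{\Delta_\ell^2}{2}\left(1+T_\ell\!\left(\frac{\kappa+1-2z}{\kappa-1}\right)\right).$$

Then $q(0)=1$, and $0\le q\le\Delta_\ell^2$ on $[1,\kappa]$. With $\Sigma=WW^T/\nu$, the population score of task $i$ is

$$Q_i=w_i^Tq(\Sigma)w_i.$$

### 3.2 Score Computation

Take $2\ell+2$ disjoint blocks of $n'$ samples from each task. Let $\widehat W_t\in\mathbb R^{d\times m}$ have as its $i$-th column the average of $yx$ over block $t$ of task $i$. Set

$$\widehat\mu_{ij}=\nu^{-j}\Big[\widehat W_1^T\widehat W_2\,\widehat W_3^T\widehat W_4\cdots\widehat W_{2j+1}^T\widehat W_{2j+2}\Big]_{ii},\qquad \widehat Q_i=\sum_{j=0}^\ell q_j\widehat\mu_{ij}. \tag{3}$$

We repeat this $B$ times on disjoint data, so that $n'=\lfloor n/(B(2\ell+2))\rfloor$. Task $i$ is declared an outlier if $\widehat Q_i>(\Delta^2+\Delta_\ell^2)/2$ in a majority of the repetitions.

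After one pass over the data, each repetition costs $O(\ell\,dm\min(d,m))$ operations. This is comparable to $\ell$ proximal steps of the algorithm in [3].

## 4. THEORETICAL ANALYSIS

In this section, we show that order $n_\ell$ samples are sufficient when $\Delta>\Delta_\ell$ and necessary when $\Delta<\Delta_{\ell-1}$.

### 4.1 Basic Properties of the Score

Let $\omega=\Delta^2-\Delta_\ell^2>0$.

**LEMMA 4.1.** *There is $\eta_0=\eta_0(\kappa,\Delta,\ell)\in(0,1]$ such that, for $\eta\le\eta_0$, every related task has $Q_i\le\Delta_\ell^2+\omega/4$ and every outlier task has $Q_i\ge\Delta^2-\omega/4$.*

PROOF. Let $\Sigma_L=LL^T/\nu$. The matrix $q(\Sigma_L)$ is the identity on $\mathcal U^\perp$ and has eigenvalues in $[0,\Delta_\ell^2]$ on $\mathcal U$. Hence

$$\|s_i\|^2\le w_i^Tq(\Sigma_L)w_i\le\|s_i\|^2+\Delta_\ell^2 .$$

Since $W^TW=L^TL+S^TS$, we have $\|\Sigma\|\le\kappa+1$. Also $\|\Sigma-\Sigma_L\|\le2\sqrt{\kappa\eta}+\eta$, and $\|\Sigma^j-\Sigma_L^j\|\le j(\kappa+1)^{j-1}\|\Sigma-\Sigma_L\|$. Thus $\|q(\Sigma)-q(\Sigma_L)\|\le\omega/4$ for small $\eta_0$. □

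In particular, $W$ determines $\mathcal C(S)$.

**LEMMA 4.2.** *Let $\eta\le1$ and $\tau=(K+\sigma^2)/n'$. Then $\mathbb E\widehat Q_i=Q_i$ and*

$$\mathrm{Var}(\widehat Q_i)\le C\tau+C\sum_{k=2}^{2\ell+2}(\tau\sqrt d)^k\,\gamma^{k/2-1}.$$

PROOF. By Eq. (1), $yx$ has mean $w_i$ and covariance at most $(K+\sigma^2)I$. So the matrices $\widehat W_t-W$ are independent and centered, and each has covariance at most $\tau I$ as a vector in $\mathbb R^{dm}$. This gives $\mathbb E\widehat\mu_{ij}=w_i^T\Sigma^jw_i$. If $E$ is one of these noise matrices or its transpose, it also gives, for fixed $P$ and $z$,

$$\mathbb E\|PEz\|^2\le\tau\|P\|_F^2\|z\|^2. \tag{4}$$

Expanding Eq. (3), $\widehat\mu_{ij}-\mathbb E\widehat\mu_{ij}$ is a sum of fewer than $2^{2j+2}$ terms

$$Y=\nu^{-j}e_i^TP_0E_1P_1\cdots E_kP_ke_i,\qquad 1\le k\le 2j+2.$$

Here the $E_t$ are independent noise factors. Each $P_t$ is an alternating product of $p_t\ge0$ factors $W$ and $W^T$, and $\sum_tp_t=2j+2-k$. Applying Eq. (4) $k$ times,

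$$\mathbb EY^2\le\nu^{-2j}\tau^k\,\|P_0^Te_i\|^2\,\|P_ke_i\|^2\prod_{t=1}^{k-1}\|P_t\|_F^2. \tag{5}$$

Let $\Lambda=(\kappa+1)\nu\ge\|W\|^2$. Let $E_t$ have size $a_t\times b_t$, so that $a_tb_t=dm$. An inner factor $P_t$ has size $b_t\times a_{t+1}$, and therefore

$$\|P_t\|_F^2\le\Lambda^{p_t}\sqrt{b_ta_{t+1}}.$$

For the left end, we claim that $\|P_0^Te_i\|^2\le C\Lambda^{p_0}\sqrt{a_1/m}$. This is clear if $a_1=m$. Otherwise $a_1=d$ and $p_0\ge1$, so (A1) gives $\|P_0^Te_i\|^2\le\Lambda^{p_0-1}$. The claim then follows from $1/\Lambda\le Cr/m\le C\sqrt{d/m}$. Likewise, $\|P_ke_i\|^2\le C\Lambda^{p_k}\sqrt{b_k/m}$.

Substituting into Eq. (5),

$$\mathbb EY^2\le C\tau^k\nu^{2-k}(dm)^{k/2}/m\le C(\tau\sqrt d)^k\gamma^{k/2-1}.$$

We use this bound for $k\ge2$. For $k=1$, at least one of $p_0,p_1$ is positive, so (A1) and Eq. (5) give $\mathbb EY^2\le\nu^{-2j}\tau\Lambda^{2j}\le C\tau$. Summing over the boundedly many terms proves the lemma. □

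### 4.2 Performance Bound

**THEOREM 4.1.** *Let $\Delta>\Delta_\ell$, $\eta\le\eta_0$ and $0<\delta\le1/3$. If*

$$n\ge C\,n_\ell\log(1/\delta),$$

*then the method of Section 3 with $B=\lceil4\log(1/\delta)\rceil$ misclassifies each task with probability at most $\delta$. In particular, $n\ge Cn_\ell\log(m/\delta)$ samples suffice for $\widehat{\mathcal C}=\mathcal C(S)$ with probability at least $1-\delta$.*

PROOF. Given $\epsilon\in(0,1)$, a large enough constant in the hypothesis ensures $\tau\le\epsilon/n_\ell$. For $2\le k\le2\ell+2$,

$$(\tau\sqrt d)^k\gamma^{k/2-1}\le\epsilon^k(1+\gamma)^{\frac{k}{2\ell+2}-1}\le\epsilon .$$

By Lemma 4.2 and Chebyshev's inequality, we can choose $\epsilon$ so that $\Pr(|\widehat Q_i-Q_i|\ge\omega/4)\le1/8$. By Lemma 4.1, each repetition then votes wrongly with probability at most $1/8$. By Hoeffding's inequality, at least half of the votes are wrong with probability at most $e^{-B/4}\le\delta$. The last claim follows by using $\delta/m$ and a union bound. □

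### 4.3 Basic Properties of the Hard Instances

The lower bound rests on two lemmas, proved in the Appendix. The first says that polynomials of degree below $\ell$ cannot separate the two groups. We use the convention $0^0=1$.

**LEMMA 4.3.** *Let $\Delta<\Delta_{\ell-1}$ and $z_0=0$. There are $z_1,\dots,z_\ell\in(1,\kappa)$ and probability vectors $\pi,\pi'$ on $\{0,\dots,\ell\}$ such that $\pi_0=0$, $\pi_0'>\Delta^2$, and*

$$\sum_{a=0}^\ell(\pi_a'-\pi_a)z_a^j=0\qquad(0\le j<\ell).$$

The second bounds high-order derivatives of the likelihood. Consider $M+1$ Gaussian tasks in $\mathbb R^D$, whose weight vectors are the columns of $H\in\mathbb R^{D\times M}$ and a vector $w$. Hold the variance of each label fixed, so that a task's noise variance is a fixed number minus the squared norm of its weight vector. Let $f=f_{w,H}$ be the joint density of the data.

Write $\partial=\nabla_w$ and $G=\nabla_H$. These are a vector and a matrix of commuting differential operators. Define the $\mathbb R^D$-valued functions

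$$F_j=(GG^T)^j\,\partial f .$$

**LEMMA 4.4.** *Suppose that at $(w,H)$ all weight vectors have norm at most $1$ and all noise variances are at least $\sigma^2/4$. Put $N=5(1+8/\sigma^2)^2n$ and $\Theta=N\sqrt{DM}$. If $(4j+4)^5\le\min(D,M)$, then for all $u\in\mathbb R^D$ and $v\in\mathbb R^M$,*

$$\|\partial^TF_j\|_1\le N\sqrt D\,\Theta^j,\qquad \|u^TF_j\|_1\le\|u\|\sqrt N\,\Theta^j,\qquad \|v^TG^TF_j\|_1\le\|v\|N\sqrt D\,\Theta^j .$$

### 4.4 Lower Bound

**THEOREM 4.2.** *Let $\Delta<\Delta_{\ell-1}$. There is $c>0$ with the following property. Suppose that $r\le\min(d/2,\,cm)$, and that $r^2\ge m$ or $\sigma>\Delta$. Then*

$$n\le c\,n_\ell\quad\Longrightarrow\quad\mathcal R(n)\ge0.49 .$$

*This holds already for Gaussian instances in which all tasks but one are known to be related.*

PROOF. Put $M=m-1$. We construct two priors on admissible instances. Tasks $1,\dots,M$ are related under both. Task $m$ is related under the first and an outlier under the second. By Le Cam's inequality, it suffices to show that the two marginal densities of the data are within $0.04$ in $L^1$.

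The constant $c$ is chosen last, and no constant $C$ depends on it. Since $\nu\ge\rho/c$, a single outlier satisfies (A4).

Fix $z_*\in(1,\kappa)$ with $\rho z_*<1$. For $1\le p\le r$, split $\mathbb N_M$ into $p$ groups whose sizes differ by at most one. Let row $a$ of $L^{(p)}\in\mathbb R^{p\times M}$ be the indicator of group $a$, scaled to have squared norm $\nu z_*$. The rows are orthogonal. For small $c$, every column has squared norm at most $(1+\rho z_*)/2<1$.

**Case 1: $r^2<m$ and $\sigma>\Delta$.** This is the argument of [17, 6]. Give the first $M$ tasks the weights $L^{(r)}$ on the first $r$ coordinates. Under the first prior, $w_m=0$ and $\sigma_m^2=\sigma^2$. Under the second, $w_m=\Delta u$ and $\sigma_m^2=\sigma^2-\Delta^2$. Here $u$ is uniform on $\{\pm D^{-1/2}\}^D$ in the last $D=d-r$ coordinates.

By Mehler's formula, the chi-square divergence between the two marginals equals

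$$\mathbb E\big(1-\Delta^2u^Tu'/\sigma^2\big)^{-n}-1\le\mathbb E\,e^{Cn|u^Tu'|}-1,$$

where $u'$ is an independent copy of $u$. The variable $\sqrt D\,u^Tu'$ is $1$-sub-Gaussian, and $n\le c\sqrt{2d}\le2c\sqrt D$. So the right side tends to zero with $c$, uniformly in the sizes.

**Case 2: $r^2\ge m$.** Now $r\ge m/r\ge1/c$ and $\nu\le r$. Let $D=d-r+\ell$, so that $D\ge d/2$ and $\min(D,M)\ge r$.

*Step 1: the priors.* Let $U=[u_0,\dots,u_\ell]\in\mathbb R^{D\times(\ell+1)}$ and $V=[v_1,\dots,v_\ell]\in\mathbb R^{M\times\ell}$. Let $\mathcal O$ be the set of such $U$ with orthonormal columns. Let $\mathcal O'$ be the set of such $V$ whose columns are orthonormal and orthogonal to the rows of $L^{(r-\ell)}$. For a small constant $\epsilon$, and with distances in the Frobenius norm, define

$$\chi(U)=\Big(1-\frac{\mathrm{dist}(U,\mathcal O)}{\epsilon}\Big)_+,\qquad \chi'(V)=\Big(1-\frac{\mathrm{dist}(V,\mathcal O')+\sqrt\nu\,\|V\|_{\max}}{\epsilon}\Big)_+ .$$

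Draw $(U,V)$ from the density proportional to

$$\chi(U)\,\chi'(V)\,\exp\big(-D\|U\|_F^2/2-M\|V\|_F^2/2\big). \tag{6}$$

Under the Gaussian law without the cutoffs, the two distances have means $O(D^{-1/2})$ and $O(\sqrt{r/m})$. The mean of $\sqrt\nu\|V\|_{\max}$ is $O(\sqrt{(\log m)/r})$, and $m\le r^2$. Hence, for small $c$, each cutoff has Gaussian mean at least $1/2$.

The cutoffs are Lipschitz with constants $1/\epsilon$ and $(1+\sqrt\nu)/\epsilon$. Therefore, under Eq. (6), the vectors $\psi_a=D^{-1}\nabla_{u_a}\log\chi$ and $\psi_a'=M^{-1}\nabla_{v_a}\log\chi'$ satisfy

$$\mathbb E\|\psi_a\|\le C/D,\qquad \mathbb E\|\psi_a'\|\le C\sqrt\nu/M. \tag{7}$$

Take $z_a,\pi,\pi'$ from Lemma 4.3, and fix $b\in(0,1)$ with $b^2\pi_0'>\Delta^2$. For $t\in[0,1]$, put

$$\phi_a(t)=b\sqrt{(1-t)\pi_a+t\pi_a'},\qquad \lambda_a=\sqrt{\nu z_a},$$

$$w(t)=\sum_{a=0}^\ell\phi_a(t)u_a,\qquad H=\sum_{a=1}^\ell\lambda_au_av_a^T,\qquad W(t)=\begin{bmatrix}L^{(r-\ell)}&0\\ H&w(t)\end{bmatrix}.$$

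With $h_i$ the $i$-th column of $H$, set the noise variances to

$$\sigma_i^2=\sigma^2/2-\|h_i\|^2\quad(i\le M),\qquad \sigma_m^2=\sigma^2/2+b^2-\|w(t)\|^2 .$$

The two priors correspond to $t=0$ and $t=1$.

*Step 2: admissibility.* On the support of Eq. (6), the singular values of $U$ lie in $[1-\epsilon,1+\epsilon]$, and $\|h_i\|\le C\epsilon$. For small $\epsilon$, condition (A1) holds and all noise variances lie in $[\sigma^2/4,\sigma^2]$, for every $t$.

Let $\mathcal U$ be spanned by the first $r-\ell$ coordinate vectors and by $u_1,\dots,u_\ell$, placed in the last $D$ coordinates. It contains the first $M$ weight vectors, and it contains $w(0)$ because $\pi_0=0$. The distance from $w(1)$ to $\mathcal U$ is at least $(1-\epsilon)b\sqrt{\pi_0'}$, which exceeds $\Delta$ for small $\epsilon$. This gives (A3).

For (A2), replace $U,V$ by nearest points of $\mathcal O,\mathcal O'$, and replace the last column by zero. The resulting matrix has $r$ non-zero squared singular values, each equal to $\nu z_*$ or to some $\nu z_a$ with $a\ge1$. It differs from $L$ by at most $1+3\epsilon\sqrt{\kappa\nu}$ in operator norm. The numbers $z_*,z_1,\dots,z_\ell$ lie strictly inside $(1,\kappa)$, so Weyl's inequality gives (A2) for small $\epsilon$ and $c$. We now fix $\epsilon$.

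*Step 3: integration by parts.* Subtract the known contribution of $L^{(r-\ell)}$ from the labels, and discard the first $r-\ell$ features. No information is lost. The remaining labels have fixed variances, so the remaining data have the density $f_{w(t),H}$ of Lemma 4.4.

Let $\bar f_t=\mathbb E f_{w(t),H}$, where from now on $\mathbb E$ is over $(U,V)$. Define the following functions of the data, which also depend on $t$:

$$A_{a,j}=\mathbb E[u_a^TF_j],\qquad B_{a,j}=\mathbb E[v_a^TG^TF_j],\qquad Z_j=\mathbb E[\partial^TF_j].$$

For $0<t<1$, we have $\frac{d}{dt}\bar f_t=\sum_a\dot\phi_aA_{a,0}$.

On functions of $(w,H)$, the chain rule gives $\nabla_{u_a}=\phi_a\partial+\lambda_aGv_a$ and $\nabla_{v_a}=\lambda_aG^Tu_a$. The density in Eq. (6) is Lipschitz and compactly supported, so we may integrate by parts in $u_a$ and in $v_a$:

$$A_{a,j}=\frac{\phi_a}{D}Z_j+\frac{\lambda_a}{D}B_{a,j}+\mathbb E[\psi_a^TF_j],\qquad B_{a,j}=\frac{\lambda_a}{M}A_{a,j+1}+\mathbb E[\psi_a'^TG^TF_j]. \tag{8}$$

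For $a=0$ we have $\lambda_0=0$, and all terms involving $v_a$ are absent.

Let $\beta=\nu/(DM)$ and $J=\ell+\lceil\log_2\nu\rceil$. Iterating Eq. (8) gives

$$A_{a,0}=\frac{\phi_a}{D}\sum_{j=0}^J(\beta z_a)^jZ_j+R_a,$$

$$R_a=\sum_{j=0}^J(\beta z_a)^j\,\mathbb E[\psi_a^TF_j]+\frac{\lambda_a}{D}\sum_{j=0}^{J-1}(\beta z_a)^j\,\mathbb E[\psi_a'^TG^TF_j]+\frac{\lambda_a}{D}(\beta z_a)^JB_{a,J}.$$

The function $Z_j$ does not depend on $a$, and $\phi_a\dot\phi_a=b^2(\pi_a'-\pi_a)/2$. By Lemma 4.3, the terms with $j<\ell$ therefore cancel when we sum over $a$:

$$\frac{d}{dt}\bar f_t=\frac{b^2}{2D}\sum_{j=\ell}^J\beta^jZ_j\sum_a(\pi_a'-\pi_a)z_a^j+\sum_a\dot\phi_aR_a. \tag{9}$$

*Step 4: the size of the remaining terms.* Put $\theta=\kappa\beta\Theta=\kappa\nu N/\sqrt{DM}$. From $n\le cn_\ell$, $1\le\gamma\le d$ and $\nu/\sqrt M\le2\gamma^{-1/2}$, we obtain

$$\frac N{\sqrt D}\le Cc\,\gamma^{\frac{\ell}{2\ell+2}},\qquad \theta\le Cc\,\gamma^{-\frac1{2\ell+2}},\qquad N\le Cc\,D. \tag{10}$$

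For small $c$, we have $\theta\le1/2$. Since $J=O(\log r)$ and $r\ge1/c$, Lemma 4.4 applies for all $j\le J$. Together with Eq. (7), it gives, uniformly in $t$,

$$\|R_a\|_1\le C\Big(\frac{\sqrt N}{D}+\frac{\nu N}{M\sqrt D}+\frac{\sqrt\nu\,N}{\sqrt D}\,\theta^J\Big)\le C\Big(\frac{\sqrt N}{D}+\frac{\theta}{\sqrt M}+\frac N{\sqrt D}\,\theta^\ell\Big).$$

In Eq. (9), the $j$-th moment difference is at most $\kappa^j$ in absolute value. So the first term has $L^1$ norm at most $(N/\sqrt D)\theta^\ell$. Each $\phi_a$ is monotone, so $\int_0^1|\dot\phi_a|\,dt\le1$. Integrating over $t$,

$$\|\bar f_1-\bar f_0\|_1\le C\Big(\frac N{\sqrt D}\,\theta^\ell+\frac{\sqrt N}{D}+\frac\theta{\sqrt M}\Big).$$

By Eq. (10), the powers of $\gamma$ in the first term cancel, and the right side is at most $C\sqrt c$. This is below $0.04$ for small $c$. □

## 5. CONSEQUENCES

For $\Delta_\ell<\Delta<\Delta_{\ell-1}$, under the conditions of both theorems, the sample complexity is of order $n_\ell$. We draw two conclusions.

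### 5.1 The Detection Boundary

**COROLLARY 5.1.** *Let $d\to\infty$, with $m=d^{1+o(1)}$, $r=d^{1-o(1)}\le d/2$, $r/m\to0$ and $n=d^{\alpha+o(1)}$. Suppose that $1/2<\alpha<1$ and that $1/(2-2\alpha)$ is not an integer. Put $j=\lfloor1/(2-2\alpha)\rfloor-1$.*

- *If $\Delta>\Delta_j$ and $\eta\le\eta_0(\kappa,\Delta,j)$, the set of outlier tasks can be recovered exactly with probability tending to one.*
- *If $\Delta<\Delta_j$, then $\mathcal R(n)\ge0.49$ for all large $d$.*

PROOF. Here $n_\ell=d^{1-1/(2\ell+2)+o(1)}$. This is polynomially smaller than $n$ for $\ell\le j$, and polynomially larger for $\ell>j$. In the first case $j\ge1$, since $\Delta<1$, and we apply Theorem 4.1 with $\ell=j$. In the second, we apply Theorem 4.2 with $\ell=j+1$. □

The smallest detectable distance is thus a step function of $\alpha$. For example, raising $n$ from $d^{0.76}$ to $d^{0.83}$ does not change its limit. Table 1 lists the first steps.

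**Table 1: Samples per task in the regime of Corollary 5.1 for $\kappa=4$, up to factors $d^{o(1)}$. Distances are rounded.**

| Distance $\Delta$ | 0.866 to 1 | 0.600 to 0.866 | 0.371 to 0.600 | 0.220 to 0.371 |
|---|---|---|---|---|
| Degree $\ell$ | 1 | 2 | 3 | 4 |
| Samples | $d^{3/4}$ | $d^{5/6}$ | $d^{7/8}$ | $d^{9/10}$ |

### 5.2 Identification versus Learning

The following standard bound concerns the same class of instances. It is proved in the Appendix.

**PROPOSITION 5.1.** *Let $r\le\min(d/2,cm)$. For every estimator $\widehat u$ with values in the unit sphere, there is an admissible Gaussian instance without outliers such that $\|w_1\|^2\ge\rho/2$ and*

$$\mathbb E(\widehat u^Tw_1)^2\le C\,\frac{nm}{dr}.$$

Learning therefore needs $n\gtrsim dr/m$ in the worst case. When $r^2\ge m$,

$$\frac{n_\ell}{dr/m}\asymp\sqrt{\frac md}\ \gamma^{-\frac1{2\ell+2}} .$$

For $m\le d$, this ratio tends to zero as soon as $m/d\to0$ or $\gamma\to\infty$. In the first case of Corollary 5.1, every outlier is identified, while the minimax correlation between any estimator and a task's weight vector tends to zero.

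## 6. CONCLUSION

In this paper, we determine the order of the sample size needed to identify outlier tasks in the low-rank plus group-sparse model. It is governed by the least degree of a polynomial that separates the shared spectrum from zero. A simple scoring method attains it, and it can be polynomially smaller than the sample size needed for learning.

Some questions remain open. The bounds match up to constants for the per-task risk, and up to a factor $\log m$ for recovery of the whole outlier set. They do not settle the boundary values $\Delta=\Delta_j$. They also leave open the case in which both $\sigma\le\Delta$ and $r^2<m$, where the label variances may allow fewer than $\sqrt d$ samples. Finally, we assume isotropic features and known $\nu$, $\kappa$ and $\Delta$, and the cost of adapting to these is not determined here.

## APPENDIX

### Proof of Lemma 4.3

PROOF. For $\ell=1$, take any $z_1\in(1,\kappa)$ and $\pi_1=\pi_0'=1$. Now let $\ell\ge2$. For an interval $[z_-,z_+]\subset(1,\kappa)$, put

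$$P(z)=T_{\ell-1}\Big(\frac{z_++z_--2z}{z_+-z_-}\Big).$$

By continuity and $\Delta<\Delta_{\ell-1}$, we can choose the interval so that $2/(1+P(0))>\Delta^2$. Let $z_1<\dots<z_\ell$ be the extremal points of $P$ in this interval, so that $P(z_a)=(-1)^{a-1}$.

Lagrange interpolation gives $p(0)=\sum_{a=1}^\ell c_ap(z_a)$ for all polynomials $p$ of degree below $\ell$, where $c_a=\prod_{a'\ne a}z_{a'}/(z_{a'}-z_a)$ and $a'$ ranges over $\mathbb N_\ell$. The sign of $c_a$ is $(-1)^{a-1}$. Taking $p=1$ and $p=P$ gives $\sum c_a=1$ and $\sum|c_a|=P(0)$.

Let $s=(1+P(0))/2$. Set $\pi_0=0$ and $\pi_0'=1/s$, and for $a\ge1$ set $\pi_a=(c_a)_+/s$ and $\pi_a'=(-c_a)_+/s$. These are probability vectors, and the interpolation identity says that their moments of order below $\ell$ agree. □

### Auxiliary Lemmas

A standard complex Gaussian vector has independent, circularly symmetric Gaussian entries with $\mathbb E|\zeta_i|^2=1$.

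**LEMMA 1.** *Let $f$ be a centered Gaussian density whose precision matrix is at most $C_0I$. Let $P$ be a real homogeneous polynomial of degree $k$. Then $\|P(\nabla)f\|_1^2\le C_0^k\,\mathbb E|P(\zeta)|^2$, where $\zeta$ is standard complex Gaussian.*

PROOF. The law of $\zeta$ is rotation invariant, so we may assume that the precision matrix is diagonal. Write $P(z)=\sum_\alpha c_\alpha z^\alpha$. The functions $(\nabla^\alpha f)/f$ are scaled Hermite polynomials. They are orthogonal in $L^2(f)$, with squared norms at most $C_0^k\alpha!$. By the Cauchy-Schwarz inequality,

$$\|P(\nabla)f\|_1^2\le C_0^k\sum_\alpha c_\alpha^2\,\alpha!=C_0^k\,\mathbb E|P(\zeta)|^2 .\qquad\square$$

**LEMMA 2.** *Let $\Gamma\in\mathbb C^{D\times M}$ have independent columns $\varrho_i\zeta_i$. Here $\zeta_i\in\mathbb C^D$ is standard complex Gaussian, and $\varrho_i$ is the norm of an independent standard complex Gaussian vector in $\mathbb C^n$. Let $A$ be an alternating product of $k$ factors $\Gamma$ and $\Gamma^T$, without conjugation, with successive dimensions $d_0,\dots,d_k$. If $k(2k+2)^4\le\min(D,M)$, then*

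$$\mathbb E\|A\|_F^2\le5^{k+1}n^k\,d_0d_1\cdots d_k .$$

PROOF. Each entry of $A$ is a sum over walks $p$ of length $k$, with given endpoints, in the complete bipartite graph on the rows and columns of $\Gamma$. The term $\Gamma_p$ is the product of the entries along $p$. Let $k_e$ be the multiplicity of edge $e$ in $p$, and let $\deg v$ be the degree of vertex $v$ in the resulting multigraph.

By circular symmetry, $\mathbb E\,\Gamma_p\overline{\Gamma_{p'}}=0$ unless $p'$ has the same edge multiplicities as $p$. In that case, since $\mathbb E\varrho_i^{2s}=n(n+1)\cdots(n+s-1)\le n^ss!$, we have

$$\mathbb E\,\Gamma_p\overline{\Gamma_{p'}}\le n^k\prod_ek_e!\,\prod_v(\deg v)!\,.$$

Fix $p$. The number of such $p'$, multiplied by $\prod_ek_e!$, is at most the number of Euler trails from the starting vertex in the multigraph with labeled edges. Such a trail is determined by the order in which it uses the edges at each vertex. So there are at most $\prod_v(\deg v)!$ of them.

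If $p$ visits $v$ exactly $N_v$ times, then $\deg v\le2N_v$. Hence

$$\mathbb E\|A\|_F^2\le n^k\sum_p\prod_v\big((2N_v)!\big)^2,$$

where the sum is now over walks with arbitrary endpoints.

Choose the $k+1$ vertices of $p$ in order. A new vertex multiplies the weight by $4$. A repeated vertex, for which there are at most $k$ choices, multiplies it by at most $(2k+2)^4$. Position $t$ therefore contributes a factor of at most $4d_t+k(2k+2)^4\le5d_t$. □

### Proof of Lemma 4.4

PROOF. A sample $(x,y)$ from a task with weight vector $h$ is a centered Gaussian vector. Its covariance has fixed diagonal blocks and off-diagonal block $h$. The quadratic form of its precision matrix is $\|x\|^2+(y-h^Tx)^2/\sigma_i^2$. Hence the precision matrix of all the data is at most $C_0I$, with $C_0=1+8/\sigma^2$.

Differentiating the characteristic function gives Plackett's identity [13]:

$$\nabla_hf=\sum_{s=1}^n\nabla_{x_s}\frac{\partial}{\partial y_s}f,$$

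where the sum is over the samples of that task. Derivatives in the parameters commute with derivatives in the data. Thus a homogeneous polynomial of degree $k$ in $(\partial,G)$ acts on $f$ as a homogeneous polynomial of degree $2k$ in the data derivatives.

In Lemma 1, each data derivative is replaced by an independent standard complex Gaussian variable. This replaces $\nabla_h$ by the product of a $D\times n$ complex Gaussian matrix and an independent complex Gaussian vector. That product has the law of a column of $\Gamma$ in Lemma 2. So $G$ becomes $\Gamma$, and $\partial$ becomes an independent column $g$ with the same law.

For a fixed complex matrix $A$, assumed symmetric in the first formula, and a real vector $u$,

$$\mathbb E|g^TAg|^2=2n(n+1)\|A\|_F^2\le4n^2\|A\|_F^2,\qquad \mathbb E|u^TAg|^2=n\,u^TAA^*u .$$

The law of $\Gamma$ is invariant under signed permutations of its rows and of its columns. Therefore $\mathbb E\,AA^*$ is a multiple of the identity for $A=(\Gamma\Gamma^T)^j$ and for $A=\Gamma^T(\Gamma\Gamma^T)^j$. Lemmas 1 and 2 now give

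$$\begin{aligned}
\|\partial^TF_j\|_1^2&\le C_0^{4j+4}\cdot4n^2\cdot5^{2j+1}n^{2j}D^{j+1}M^j\le N^2D\,\Theta^{2j},\\
\|u^TF_j\|_1^2&\le C_0^{4j+2}\cdot n\|u\|^2\cdot5^{2j+1}n^{2j}D^jM^j=\|u\|^2N\,\Theta^{2j},\\
\|v^TG^TF_j\|_1^2&\le C_0^{4j+4}\cdot n\|v\|^2\cdot5^{2j+2}n^{2j+1}D^{j+1}M^j=\|v\|^2N^2D\,\Theta^{2j}.\qquad\square
\end{aligned}$$

### Proof of Proposition 5.1

PROOF. Start from the first instance in Case 1 of Theorem 4.2, with all noise variances equal to $\sigma^2$. Replace the direction of the group containing task 1 by a uniform $u\in\{\pm D^{-1/2}\}^D$ in the last $D=d-r$ coordinates. The instance remains admissible.

That group has at most $2m/r$ tasks, so $\|w_1\|^2\ge\rho/2$. Each of its samples has Kullback-Leibler divergence at most $1/(2\sigma^2)$ from a sample with zero weight. Hence the mutual information between $u$ and the data is at most $nm/(r\sigma^2)$.

For a fixed unit vector $e$, sub-Gaussianity gives $\mathbb E\exp(D(e^Tu)^2/4)\le\sqrt2$. The Donsker-Varadhan inequality then yields

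$$\frac D4\,\mathbb E(\widehat u^Tu)^2\le\frac{nm}{r\sigma^2}+\log\sqrt2 .$$

Since $D\ge d/2$ and $\|w_1\|\le1$, some value of $u$ gives the required instance. □

## REFERENCES

[1] E. Boursier, M. Konobeev, and N. Flammarion. Trace norm regularization for multi-task learning with scarce data. In *COLT*, 2022.

[2] T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.

[3] J. Chen, J. Zhou, and J. Ye. Integrating low-rank and group-sparse structures for robust multi-task learning. In *KDD*, 2011.

[4] Y. Chen, H. Xu, C. Caramanis, and S. Sanghavi. Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs. arXiv:1102.2254, 2011.

[5] P. Gong, J. Ye, and C. Zhang. Robust multi-task feature learning. In *KDD*, 2012.

[6] Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 2010.

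[7] S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

[8] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. In *ICML*, 2020.

[9] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

[10] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[12] X. Li and J. Haupt. Identifying outliers in large matrices via randomized adaptive compressive sampling. *IEEE Transactions on Signal Processing*, 63, 2015.

[13] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

[14] M. Rahmani and G. Atia. Coherence pursuit: Fast, simple, and robust principal component analysis. *IEEE Transactions on Signal Processing*, 65, 2017.

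[15] Y. Tian, Y. Gu, and Y. Feng. Learning from similar linear representations: Adaptivity, minimaxity, and robustness. *Journal of Machine Learning Research*, 26, 2025.

[16] Y. Tian, M. Li, and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

[17] N. Verzelen and F. Villers. Goodness-of-fit tests for high-dimensional Gaussian linear models. *Annals of Statistics*, 38, 2010.

[18] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

[19] H. Xu, C. Caramanis, and S. Sanghavi. Robust PCA via outlier pursuit. In *NIPS*, 2010.
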